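# Constant Individual Regret in Games with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncoupled learning can keep every player's regret bounded in a fixed finite game. For games that change over time, existing guarantees grow with the variation of the payoffs, which is linear in the horizon already for a single sinusoid. We show that bounded regret is governed by the *spectrum* of the payoffs. It is attainable for all games with spectrum in a given closed set if and only if that set is not the whole circle. The upper bound is achieved by one deterministic, uncoupled algorithm, *GAP-OFTRL*. With $N$ players and at most $m$ actions each, if each player's payoffs avoid some arc of frequencies of half-width $\gamma$, every regret is $O(\gamma^{-8}(\sqrt N+\log\log m)\log m)$ at all horizons. The algorithm knows neither the position nor the width of the arc.

## 1 Introduction

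Against arbitrary payoffs, a learner cannot avoid regret of order $\sqrt T$. In self-play, optimistic methods do better by predicting the next payoff vector [15]. For a fixed general-sum game, individual regret was reduced to $T^{1/4}$ [18], to $\log^4T$ [4], and to $\log T$ [6, 17]. Liu, Farina, and Ozdaglar [14] and Abbadi, Laraki, and Mertikopoulos [1] then removed the horizon altogether. The best bound we know is $O(\sqrt N\log m)$, due to Soleymani and Piliouras [16] and matched by Ha and Luo [11].

For time-varying games, the known fast rates depend on the variation $V_T$, the sum of the squared one-round changes in the payoffs. Zhang et al. [19] proved such bounds for zero-sum games. Anagnostides et al. [3] proved them for general-sum games with a mediator. These bounds give no improvement over $\sqrt T$ when the game keeps oscillating. Periodic zero-sum games have been studied for recurrence and last-iterate convergence [7, 8]. A known period can be handled by running one learner per phase, but this does not cover even one irrational frequency.

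The predictor of [14] suggests a different measure of change. Its error filter $\big((1-z)/(1-\rho z)\big)^N$ has all its zeros at frequency $0$, which is the entire spectrum of a fixed game. This leads us to ask:

> *Which frequencies can a game contain, if uncoupled learning is to keep every regret bounded?*

We show that it can contain all of them except for one arc, however short and wherever placed. Table 1 compares the guarantees.

**Table 1.** Individual regret with full-information feedback.

| Method | Games | Individual regret |
|---|---|---|
| Hedge [9] | arbitrary sequences | $O(\sqrt{T\log m})$ |
| Zhang et al. [19] | time-varying, zero-sum | $\tilde O(\sqrt{1+V_T+\text{equilibrium drift}})$ |
| Anagnostides et al. [3] | time-varying, with a mediator | $O(\sqrt{1+V_T+\text{equilibrium drift}})$ for fixed game size |
| ECHO-OFTRL [14] | fixed | $O(N^{21}\log^4m)$ |
| HOOD [1] | fixed | $O(N^3\log^2m)$ |
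| MORM [16], CAOH [11] | fixed | $O(\sqrt N\log m)$ |
| **GAP-OFTRL** (this paper) | any unknown spectral gap $\gamma$ | $O(\gamma^{-8}(\sqrt N+\log\log m)\log m)$ |

### 1.1 Contributions

**Theorem 1 (informal main theorem).** *There are deterministic, uncoupled dynamics, depending only on $N$ and $m$, with the following property. If each player's payoff sequence has a spectral gap of half-width $\gamma$, then for every player $i$ and horizon $T$,*
$$\mathrm{Reg}_i(T)=O\big(\gamma^{-8}(\sqrt N+\log\log m)\log m\big).$$
*Every learning rule has worst-case regret $\Omega(\gamma^{-1/2})$ on this class, and $\Omega(\sqrt T)$ if no gap is assumed.*

The theorem covers all band-limited games. It also covers sums of $d$ unknown sinusoids, with a bound that is polynomial in $d$ and uniform over the frequencies. We do not determine the optimal exponent of $\gamma$. For fixed games, we recover the bound of [11, 16] up to the $\log\log m$ term.

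Sequences with a spectral gap are classically known to be linearly predictable; see [5] for explicit predictors. Two obstacles separate that fact from Theorem 1.

First, accurate prediction is exponentially expensive. A strictly causal filter $H$ satisfies $\int\log|1-H|\ge0$, by Jensen's formula (Bode's sensitivity integral). Halving the error outside a gap of width $\gamma$ therefore forces gain $2^{\Omega(1/\gamma)}$ inside it. We initially require only $\operatorname{Re}H\ge1$ outside the gap. One exponential moving average (EMA), tuned to a *missing* frequency and given a negative sign, achieves this with polynomial gain.

Second, the observed payoffs need not have a gap. They are products of the game with the moving strategies, so learning itself fills the gap in. We keep this leakage finite by letting a player with very negative regret switch to smoother filters. Their gain is large, but the negative regret pays for it.

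Several ingredients come from earlier work. The cascade $1-\delta^n$ is from [14], and slowing down players with negative regret is from [6, 17]. Our potential is, up to scaling, the reciprocal of the negative branch of the potential in [16], which also obtains $\sqrt N$ from the product structure of play. Higher differences of the play are analyzed in [4, 11]. Abdelraouf and Shamma [2] relate reward to the gain and phase of a filter for one continuous-time learner facing a sinusoid. Trying hypotheses in turn is standard in switching control [10].

## 2 Preliminaries

Superscripts in parentheses index time. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants.

### 2.1 Time-varying games and regret

There are $N\ge2$ players, and player $i$ has $m_i$ actions, where $2\le m_i\le m$. Set
$$q:=\max\{2,\lceil\log m\rceil\},\qquad \Lambda:=\sqrt N+\log q.$$
At round $t$, player $i$ has payoff $U_i^{(t)}(p)\in[0,1]$ at the pure profile $p$. The players choose mixed strategies $x_i^{(t)}$, with product distribution $y^{(t)}$. Player $i$ then observes only the vector $u_i^{(t)}$ of expected payoffs of its own actions.

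Define the matrix of deviation gains and the centered payoff vector by
$$G_i^{(t)}(a,p):=U_i^{(t)}(a,p_{-i})-U_i^{(t)}(p),\qquad g_i^{(t)}:=G_i^{(t)}y^{(t)}=u_i^{(t)}-\langle u_i^{(t)},x_i^{(t)}\rangle\mathbf 1 .$$
Then $\|g_i^{(t)}\|_\infty\le1$ and $\langle g_i^{(t)},x_i^{(t)}\rangle=0$. The external regret is
$$\mathrm{Reg}_i(T):=\max_a\sum_{t=1}^Tg_i^{(t)}(a).$$

### 2.2 Filters and spectral gaps

A *filter* is a series $K(z)=\sum_{s\in\mathbb Z}k_sz^s$ with $\sum_s|k_s|<\infty$. It acts entrywise on bounded sequences by $(Kv)^{(t)}=\sum_sk_sv^{(t-s)}$. It is *strictly causal* if $k_s=0$ for $s\le0$. We identify a frequency $\vartheta$ with the point $z=e^{\mathrm i\vartheta}$.

A bounded two-sided sequence $M$ *avoids* an open arc if $KM=0$ for every filter $K$ that vanishes outside a closed subarc of it. The sequence has a *$\gamma$-gap* if it avoids an arc $(\theta-\gamma,\theta+\gamma)$. It has *spectrum in* a closed set $\Omega$ if it avoids every open arc disjoint from $\Omega$. This is the usual spectrum of a bounded sequence [13].

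A game has one of these properties if every $G_i$ extends to a two-sided sequence, with entries in $[-1,1]$, that has it. It suffices that each $U_i$ has such an extension with entries in $[0,1]$. Gaps of different players may lie in different places.

For an arbitrary game, let
$$E_T(\gamma):=\max_i\ \inf_M\ \sum_{t=1}^T\|G_i^{(t)}-M^{(t)}\|_{\max}^2,$$
where $\|\cdot\|_{\max}$ is the largest absolute entry and $M$ ranges over sequences with entries in $[-1,1]$ and a $\gamma$-gap. A game with a $\gamma$-gap has $E_T(\gamma)=0$ for all $T$.

## 3 Gap-tuned optimistic dynamics

We describe one player and suppress its index.

### 3.1 The power response

The player maintains a positive *budget* vector, updated by $B^{(t+1)}=B^{(t)}-g^{(t)}$. As long as the budget stays positive, its initial value bounds the regret. Its soft minimum is
$$\phi(B):=\Big(\sum_aB(a)^{-q}\Big)^{-1/q}.$$
Given an optimistic term $\hat g^{(t)}$, the player uses
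$$x^{(t)}(a)\ \propto\ \big(B^{(t)}(a)-\hat g^{(t)}(a)\big)^{-(q+1)}. \tag{1}$$
This is optimistic follow-the-regularized-leader (OFTRL) on the positive orthant with a power regularizer, followed by normalization.

For $t\ge2$, let $\xi^\pm(a):=x^{(t\pm1)}(a)/x^{(t)}(a)-1$, and let $\mathbb E$ denote expectation over $a\sim x^{(t)}$. The *roughness* of round $t$ is
$$c^{(t)}:=\min\Big\{1,\ \mathbb E(\xi^++\xi^-)^2+N\big(\mathbb E(\xi^+)^2+\mathbb E(\xi^-)^2\big)^2\Big\}.$$
Set $c^{(1)}:=0$. The player can compute its roughness from its own strategies.

### 3.2 The filters

A *guess* is a pair $(\ell,\theta)$ with $\ell\ge2$. Its *passband* $\mathcal S$ consists of the frequencies at distance at least $1/\ell$ from both $\theta$ and $-\theta$. Define
$$\rho:=1-\frac1{16\ell^2},\qquad H_0(z):=-4\sum_{s\ge1}\rho^s\cos(s\theta)z^s,\qquad \delta:=1-\frac{H_0}{64\ell^2}.$$
For an integer $b\ge1$, set $n:=\lceil128\ell^2\log(8b^4)\rceil$ and
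$$\sigma_b(z):=\sum_{|s|<b}\frac{b-|s|}{b^2}z^s,\qquad K_b:=\frac{\sigma_b-z}{1-z}+\frac1{b^2},\qquad H_b:=K_b\,(1-\delta^n)^b.$$
The Laurent polynomial $K_b$ is an ideal smoothing filter that looks ahead in time. The factor $(1-\delta^n)^b$ makes it strictly causal while barely changing it on $\mathcal S$.

If $\hat g=Hg$, the first and second differences of $\hat g-B$ are $J_Hg$ and $F_Hg$, where
$$J_H:=z+(1-z)H,\qquad F_H:=(1-z)J_H.$$

**Lemma 2.** *For every guess and every $b\ge0$, the filter $H=H_b=\sum_sh_sz^s$ is real and strictly causal. There are $\Gamma\ge32\ell^2$ and $\varepsilon,\kappa>0$ such that $\sum_s|h_s|e^{s/\Gamma}\le\Gamma$ and, on $\mathcal S$,*
$$\operatorname{Re}H-\tfrac12\ge\varepsilon,\qquad |F_H|^2\le\kappa\big(\operatorname{Re}H-\tfrac12\big).$$
*One may take*
$$(\Gamma,\varepsilon,\kappa)=\begin{cases}\big(128\ell^2,\ 1/2,\ O(\ell^2)\big),&b=0,\\[2pt] \big(\exp O(\ell^2b^{3/2}),\ 1/(2b^2),\ 144/b^2\big),&b\ge1.\end{cases}$$

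The proof is in Appendix C.1.

### 3.3 GAP-OFTRL

Let $A$ be a large universal constant.

**Algorithm 1 (GAP-OFTRL for player $i$).** For each *stage* $R=2^8,2^9,2^{10},\dots$, each $\ell\in\{2,4,8,\dots\}$ with $\ell^8\le R$, and each $\theta\in\{2\pi j/\ell:0\le j<\ell\}$, run the following *trial* until it stops.

1. Set $\beta_k:=2^kA^2\Lambda qR/\ell^2$ and $b_k:=\lfloor(k/(A\ell^2))^{2/3}\rfloor$ for $k\ge0$. Initialize $B\gets m_i^{1/q}\beta_0\mathbf 1$ and start *epoch* $k=0$.
2. At round $t$, compute $\hat g^{(t)}$ by applying $H_{b_k}$ to the centered payoffs of the current epoch, with earlier inputs set to zero.
3. Play (1), observe $g^{(t)}$, and set $B\gets B-g^{(t)}$.
4. Stop if $\phi(B)<\beta_k/2$. Also stop if $\sum_sc^{(s)}>A^2q\ell^4$, where $s$ ranges strictly between the trial's first round and $t$.
5. If $\phi(B)\ge\beta_{k+1}$, start epoch $k+1$. Go to step 2 for the next round.

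### 3.4 Main result

**Theorem 3.** *For a sufficiently large universal constant $A$, the following hold.*

*(a) If all players run Algorithm 1 in any time-varying game, then, simultaneously for all $i$, $T\ge1$, and $\gamma\in(0,\pi]$,*
$$\mathrm{Reg}_i(T)\lesssim\gamma^{-8}\Lambda q+\gamma^{-3}\sqrt{q\,E_T(\gamma)}.$$

*(b) Against arbitrary payoff vectors in $[0,1]^{m_i}$, Algorithm 1 has regret $O(\Lambda q+\sqrt{qT})$.*

Section 4 outlines the argument and Appendix A gives the proof.

**Corollary 4 (dichotomy).** *Let $\Omega$ be a closed set of frequencies. Regret can be bounded uniformly over all horizons and all games with spectrum in $\Omega$ if and only if $\Omega$ is not the whole circle. On games with a $\gamma$-gap, every learning rule has worst-case regret $\Omega(\gamma^{-1/2})$.*

*Proof.* A proper closed set misses an arc, so Theorem 3(a) applies.

Conversely, let the first action of player 1 pay an independent fair bit in each of the first $T$ rounds, and let all other payoffs equal $1/2$. Any learning rule earns $T/2$ in expectation, while the best action earns $T/2+\Omega(\sqrt T)$. Some realization therefore forces regret $\Omega(\sqrt T)$.

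The $T$-periodic extension of that realization has a $(\pi/T)$-gap. Taking $T=\lfloor\pi/\gamma\rfloor$ gives the last claim. ∎

**Corollary 5.** *When all players run Algorithm 1, every regret satisfies the following bounds.*

1. *$O(d^8\Lambda q)$, if $U_i^{(t)}(p)=\sum_{j=1}^d C_{ij}(p)e^{\mathrm i\omega_{ij}t}\in[0,1]$ for all $t\in\mathbb Z$, with arbitrary real frequencies $\omega_{ij}$.*
2. *$O_u(\Lambda q\log^{8r}T)$ for $T\ge2$, if $U^{(t)}=u(t\omega)$ for a real-analytic family $u$ of games on the $r$-torus and any $\omega\in\mathbb R^r$.*
3. *$O(\Lambda q+\sqrt{qV_T})$ in every game, where $V_T:=\max_i\sum_{t=2}^T\|G_i^{(t)}-G_i^{(t-1)}\|^2_{\max}$.*

*Proof.* For 1, any $d$ points on the circle leave a free arc of half-width $\pi/d$.

For 2, truncate the Fourier series of the deviation gains at degree $O_u(\log T)$, so that the uniform error is at most $1/T$, and divide by $1+1/T$. This leaves $d=O_u(\log^rT)$ frequencies and shows $E_T(\pi/d)\le4$.

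For 3, extend $G_i$ constantly outside $[1,T]$ and convolve it with the probability kernel $k_s\propto\operatorname{sinc}^4(s/8)$, where $\operatorname{sinc}u=\sin(u)/u$. The result has spectrum in $[-1/2,1/2]$. Minkowski's inequality gives $\sqrt{E_T(2)}\le\sum_sk_s|s|\sqrt{V_T}\lesssim\sqrt{V_T}$. ∎

## 4 Proof sketch

### 4.1 One epoch

Weight the centered payoffs by the square root of the curvature of $\phi$, and let $\nu$ be the spectral measure of the weighted sequence. To leading order, the soft budget grows by $\int(\operatorname{Re}H-\frac12)\,d\nu$, and the total roughness is of order at most $(q/\beta_k)\int|F_H|^2d\nu$. Suppose that little of $\nu$ lies outside the passband. Lemma 2 then shows that the budget cannot fall far, and that doubling it costs roughness $O(q\kappa)$.

The weights must change slowly enough to preserve the gap. A nonzero filter that vanishes on an arc cannot have exponentially decaying coefficients, so our argument does not apply to exponential weights. The weights of (1) change only polynomially with time.

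### 4.2 Summing over epochs

The first $O(\ell^2)$ epochs use $H_0$ and cost $O(q\ell^2)$ each. Later epochs have $\kappa$ of order $(\ell^2/k)^{4/3}$, which is summable. The filter gain grows at most like $2^{k/4}$, while the budget grows like $2^k$. A trial with a correct guess and small leakage therefore never stops.

### 4.3 Coupling the players

The leakage into a player's gap is controlled by the total roughness of all players. The stopping rule caps this roughness even under wrong guesses. Through stage $R$, each player spends $O(qR^{5/8})$, whereas the leakage that a trial tolerates grows like $R^2$. Hence no player can be the first to leave a sufficiently late stage.

## Appendix A. Proof of Theorem 3

Throughout the appendices, hidden constants do not depend on $A$. We first state three lemmas, which are proved in Appendices B and C.

**Lemma 6 (window).** *For every guess $(\ell,\theta)$, there is a filter $\chi=\sum_s\chi_sz^s$ that equals $1$ within distance $1/\ell$ of $\theta$ and vanishes beyond distance $3/\ell$. For all $\beta\ge32\ell q\Lambda$ and $s\in\mathbb Z$,*
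$$|\chi_s|\,(1+2|s|/\beta)^{2q}\lesssim\ell^{-1}(1+|s|/\ell)^{-5}.$$

For a player, a guess, and a finite interval $I$ of rounds, define the *leakage*
$$\mathcal L(I):=\sum_{t\in\mathbb Z}\big\|(\chi(\mathbf 1_Ig))^{(t)}\big\|_\infty^2 .$$
Since $\sum_s|\chi_s|\lesssim1$, we always have $\mathcal L(I)\lesssim|I|$.

**Lemma 7 (leakage).** *Let $M$ have entries in $[-1,1]$ and avoid $(\theta-4/\ell,\theta+4/\ell)$. For $I=\{t_0,\dots,t_1\}$, the leakage of player $i$ satisfies*
$$\mathcal L(I)\lesssim\ell^4\Big(1+\sum_{j=1}^N\sum_{t_0<t<t_1}c_j^{(t)}\Big)+\sum_{t\in I}\|G_i^{(t)}-M^{(t)}\|_{\max}^2 .$$

**Lemma 8 (one epoch).** *There is a universal $c_\star>0$ with the following property. Let $I=\{t_0,\dots,t_1\}$ be an initial segment of epoch $k$ of a trial. Write $\beta=\beta_k$ and $\alpha=q/\beta$, and let $\Gamma,\varepsilon,\kappa$ be the constants of $H_{b_k}$. If*
$$\alpha\Gamma^2/\varepsilon\le c_\star\qquad\text{and}\qquad\alpha^2\Gamma\mathcal L(I)\le c_\star q,$$
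*then the budget after round $t_1$ satisfies $\phi(B^{(t_1+1)})\ge3\beta/4$, and*
$$\sum_{t_0<t<t_1}c^{(t)}\lesssim q\kappa+qN\alpha^2\Gamma^4/\varepsilon+\alpha^2\Gamma^2\mathcal L(I).$$

### A.1 A single trial

Fix a trial. Let $\alpha_k=q/\beta_k$, and let $\Gamma_k,\varepsilon_k,\kappa_k$ be the constants of $H_{b_k}$. We have $\alpha_k\le2^{-k}/(A^2\Lambda\ell^6)$ and $\ell^2b_k^{3/2}\le k/A$. For large $A$, Lemma 2 therefore gives
$$\Gamma_k\le128\ell^22^{k/4},\qquad \frac1{\varepsilon_k}\le2\cdot2^{k/4},\qquad \frac{\alpha_k\Gamma_k^2}{\varepsilon_k}\lesssim\frac{2^{-k/4}}{A^2\Lambda}. \tag{2}$$
Since $b_k=0$ exactly when $k<A\ell^2$, it also gives
$$\sum_{k\ge0}\kappa_k\lesssim A\ell^2\cdot\ell^2+\sum_{k\ge A\ell^2}(A\ell^2/k)^{4/3}\lesssim A\ell^4. \tag{3}$$

By Lemma 10 below, $\phi(B)\le\min_aB(a)$, and $\phi$ changes by at most $1$ per round. Epoch $k$ thus starts with $\phi\in[\beta_k,\beta_k+1]$, and each of its rounds starts with $\phi\in[\beta_k/2,2\beta_k)$. By (2), $\|\hat g^{(t)}\|_\infty\le\Gamma_k\le\beta_k/4$. Hence (1) is well defined and the budget stays positive.

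Consequently, whatever the payoffs, every initial segment of a trial satisfies
$$\max_a\sum_tg^{(t)}(a)\le m_i^{1/q}\beta_0\le e\beta_0,\qquad \sum_tc^{(t)}\le A^2q\ell^4+3. \tag{4}$$
The term $3$ accounts for the two end rounds and one overshoot of the threshold.

**Proposition 9.** *Suppose that every interval $I$ of rounds played so far in a trial satisfies*
$$\mathcal L(I)\le\frac{\beta_0^2}{Aq\ell^2}=A^3\Lambda^2qR^2\ell^{-6}. \tag{5}$$
*Then the trial does not stop at the current round.*

*Proof.* By (5), $\alpha_k^2\mathcal L(I)\le4^{-k}q/(A\ell^2)$. Together with (2), this verifies both hypotheses of Lemma 8 in every epoch, once $A$ is large. The budget test therefore does not stop the trial.

By Lemma 8, (2), and $N\le\Lambda^2$, the interior rounds of epoch $k$ have total roughness $O(q\kappa_k+q\ell^22^{-k/2})$.

There remain two rounds at each passage from epoch $k$ to epoch $k+1$. A completed epoch has at least $\beta_0-1\ge2$ rounds, so the strategies involved lie in these two epochs. Their vectors $B-\hat g$ have entries at least $\beta_k/4$ and change by $O(\Gamma_k+\Gamma_{k+1})$ per round. Thus
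$$\|\xi^\pm\|_\infty\lesssim\alpha_k(\Gamma_k+\Gamma_{k+1})\lesssim2^{-k/4}/\Lambda,$$
and these two rounds have roughness $O(2^{-k/2})$.

Summing over $k$ and using (3) gives total roughness $O(Aq\ell^4)$. For large $A$, this is less than $A^2q\ell^4$. ∎

### A.2 Bounding the last stage

By (4), stage $R$ adds at most $\sum_\ell\ell\cdot eA^2\Lambda qR/\ell^2\le eA^2\Lambda qR$ to the regret. It adds at most $\sum_{\ell^8\le R}\ell(A^2q\ell^4+3)$ to the roughness. Both $R$ and $\ell$ run over powers of two. Hence a player whose first $\tau$ rounds lie in stages at most $R$ satisfies
$$\mathrm{Reg}(\tau)\le2eA^2\Lambda qR,\qquad\sum_{t\le\tau}c^{(t)}\lesssim A^2qR^{5/8}. \tag{6}$$

*Proof of Theorem 3(a).* Fix $T$ and $\gamma$, and write $E=E_T(\gamma)$. Let $\ell$ be the power of two in $[8/\gamma,16/\gamma)$. Let $R$ be the least power of two such that
$$R\ge\max\big\{\ell^8,\ \ell^3\sqrt{E/q}\,/\Lambda\big\}.$$
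By (6), it suffices to show that no player completes stage $R$ by round $T$.

Suppose otherwise. Let $\tau\le T$ be the first round at which some player $i$ completes stage $R$. Then (6) holds at $\tau$ for every player.

Choose a sequence $M$ as in the definition of $E_T(\gamma)$, with squared error at most $E+1$ for player $i$. Some grid point $\theta=2\pi j/\ell$ lies within $\pi/\ell$ of the center of its gap. Since $\gamma\ge8/\ell$, the sequence $M$ avoids $(\theta-4/\ell,\theta+4/\ell)$.

Player $i$'s trial $(R,\ell,\theta)$ has stopped by round $\tau$. However, Lemma 7 and (6) show that every interval of this trial has
$$\mathcal L(I)\lesssim\ell^4NA^2qR^{5/8}+E\lesssim A^2\Lambda^2qR^2\ell^{-6}.$$
The last step uses $\ell^{10}R^{5/8}\le R^{15/8}\le R^2$ and $E\le\Lambda^2qR^2\ell^{-6}$. For large $A$, this implies (5), which contradicts Proposition 9. ∎

*Proof of Theorem 3(b).* Let $R$ be the least power of two that is at least $\max\{2^8,\sqrt{T/q}\,/\Lambda\}$. Since $\mathcal L(I)\lesssim T$ for $I\subseteq[1,T]$, the trials of stage $R$ with $\ell=2$ satisfy (5) through round $T$. The stage is therefore not completed by then, and (6) gives the bound. ∎

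## Appendix B. Geometry of the response

### B.1 The soft minimum

Define $\omega_a(B):=(\phi(B)/B(a))^{q+1}$ and $w_a(B):=(q+1)\omega_a(B)/B(a)$.

**Lemma 10.** *For every positive vector $B$,*
$$\phi(B)\le\min_aB(a),\qquad\nabla\phi=\omega,\qquad e^{-1}\le\sum_a\omega_a\le1,\qquad\nabla^2\phi\succeq-\operatorname{diag}(w).$$
*In particular, $\phi$ is $1$-Lipschitz for $\|\cdot\|_\infty$. If $\phi(B),\phi(B')\ge\lambda$ and $\|B-B'\|_\infty\le s$, then $w_a(B')\le(1+s/\lambda)^{4q}w_a(B)$.*

*Proof.* The numbers $\pi_a=(\phi/B(a))^q$ sum to one, which gives the first claim. Since $\omega_a=\pi_a^{1+1/q}$, we get $1\ge\sum_a\omega_a\ge m^{-1/q}\ge e^{-1}$, using convexity for the lower bound. Differentiation gives $\nabla\phi=\omega$ and
$$\nabla^2\phi=-\operatorname{diag}(w)+(q+1)\,\omega\omega^\top/\phi .$$
Finally, $w_a=(q+1)\phi^{q+1}B(a)^{-q-2}$. Each of $\phi$ and $B(a)$ changes by a factor of at most $1+s/\lambda$, and $2q+3\le4q$. ∎

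We also use the expansion
$$(1-u)^{-(q+1)}=1+(q+1)u\,\big(1+O(q|u|)\big)\qquad\text{for }(q+1)|u|\le\tfrac12. \tag{7}$$

### B.2 Proof of Lemma 8

Write $H=H_{b_k}$ and $\mathcal L=\mathcal L(I)$, and replace $g$ by $\mathbf 1_Ig$. Then $\hat g=Hg$ on $I$. For vector sequences, let $\|v\|^2=\sum_{t,a}|v^{(t)}(a)|^2$. The quantities $\alpha\ell$, $\alpha\Gamma$, and $\alpha\Gamma^2$ are all at most $c_\star$.

**Step 1: commuting weights and filters.** For $t\in I$, let $w^{(t)}=w(B^{(t)})$, and extend this sequence constantly on both sides of $I$. Let $W$ be entrywise multiplication by $\sqrt{w^{(t)}}$, and set $f:=Wg$. Since $\phi\ge\beta/2$ on $I$, Lemma 10 gives
$$\sum_aw_a^{(t)}\le3\alpha,\qquad\sqrt{w_a^{(t)}/w_a^{(t-s)}}\le(1+2|s|/\beta)^{2q}.$$
For any filter $K$,
$$(WKg-Kf)^{(t)}(a)=\sum_sk_s\Big(\sqrt{w_a^{(t)}/w_a^{(t-s)}}-1\Big)f^{(t-s)}(a).$$
Young's inequality yields
$$\|WKg-Kf\|\le\mu(K)\|f\|,\qquad\mu(K):=\sum_s|k_s|\big((1+2|s|/\beta)^{2q}-1\big). \tag{8}$$

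Lemma 6 applies because $\beta\ge A^2\Lambda q\ell^6$, and it gives $\mu(\chi)\lesssim\alpha\ell$.

Each $K\in\{H,J_H,F_H\}$ is strictly causal with $\sum_s|k_s|e^{s/\Gamma}\lesssim\Gamma$. For $s\ge0$, convexity gives
$$(1+2s/\beta)^{2q}-1\le e^{4\alpha s}-1\le4\alpha\Gamma e^{s/\Gamma}.$$
For these three filters, it follows that
$$\mu(K)\lesssim\alpha\Gamma^2,\qquad\|WKg\|\lesssim\Gamma\|f\|. \tag{9}$$

**Step 2: mass outside the passband.** Define
$$d\nu:=\sum_a\Big|\sum_tf^{(t)}(a)e^{\mathrm it\vartheta}\Big|^2\frac{d\vartheta}{2\pi},\qquad P:=\int_{\mathcal S}\big(\operatorname{Re}H-\tfrac12\big)d\nu,\qquad Q:=\nu(\mathcal S^c).$$
The measure $\nu$ is even because $f$ is real, so Plancherel's identity gives $Q\le2\|\chi f\|^2$. Moreover, $\|W\chi g\|^2\le3\alpha\mathcal L$. By (8),
$$Q\lesssim\alpha\mathcal L+\alpha^2\ell^2\|f\|^2. \tag{10}$$
Lemma 2 gives $\|f\|^2\le P/\varepsilon+Q$. For small $c_\star$, we conclude that
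$$\|f\|^2\lesssim P/\varepsilon+\alpha\mathcal L. \tag{11}$$

**Step 3: growth of the budget.** Fix $t\in I$ and suppress it. Since $x(a)\propto\omega_a(1-\hat g(a)/B(a))^{-(q+1)}$ and $\langle x,g\rangle=0$, expansion (7) gives
$$-\langle\omega,g\rangle\ge\sum_aw_a\hat g(a)g(a)-O(\alpha\Gamma)\sum_aw_a|\hat g(a)g(a)|.$$
On the segment from $B$ to $B-g$, we have $\phi\ge\beta/4$. By Lemma 10, each $w_a$ changes there by a factor $1+O(\alpha)$. Taylor's theorem gives
$$\phi(B-g)-\phi(B)\ge-\langle\omega,g\rangle-\big(\tfrac12+O(\alpha)\big)\sum_aw_ag(a)^2.$$
Sum over $t\in I$, and apply (8) and (9), followed by (10) and (11):
$$\begin{aligned}\phi(B^{(t_1+1)})-\phi(B^{(t_0)})&\ge\langle Hf,f\rangle-\tfrac12\|f\|^2-O(\alpha\Gamma^2)\|f\|^2\\&\ge P-2\Gamma Q-O(\alpha\Gamma^2)\|f\|^2\\&\ge\big(1-O(\alpha\Gamma^2/\varepsilon)\big)P-O(\alpha\Gamma\mathcal L).\end{aligned}$$
By hypothesis, $\alpha\Gamma\mathcal L\le c_\star\beta$. For small $c_\star$, the right side is therefore at least $P/2-\beta/4$. Since $P\ge0$ and $\phi(B^{(t_0)})\ge\beta$, this proves the first assertion.

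The left side is at most $\beta+1$. Hence, using (11) again,
$$P\lesssim\beta,\qquad\|f\|^2\lesssim\beta/\varepsilon. \tag{12}$$

**Step 4: roughness.** Fix $t_0<t<t_1$. Let $D=B-\hat g$ and $d=J_Hg$, so that $D^{(s-1)}-D^{(s)}=d^{(s)}$ for $s\in\{t,t+1\}$. Define, entrywise,
$$\zeta^+:=(q+1)\frac{d^{(t+1)}}{D^{(t)}},\qquad\zeta^-:=-(q+1)\frac{d^{(t)}}{D^{(t)}},\qquad r^\pm:=\Big(\frac{D^{(t\pm1)}}{D^{(t)}}\Big)^{-(q+1)}-1.$$
Then $\|\zeta^\pm\|_\infty\lesssim\alpha\Gamma$, and (7) gives $r^\pm=\zeta^\pm(1+O(\alpha\Gamma))$ entrywise. The normalization in (1) gives
$$\xi^\pm=\frac{r^\pm-\mathbb Er^\pm}{1+\mathbb Er^\pm}.$$
Thus $\xi^\pm$ differs from $\zeta^\pm-\mathbb E\zeta^\pm$ by a term of mean square $O(\alpha^2\Gamma^2)\,\mathbb E(\zeta^\pm)^2$. Consequently,
$$c^{(t)}\lesssim\mathbb E(\zeta^++\zeta^-)^2+N\alpha^2\Gamma^2\big(\mathbb E(\zeta^+)^2+\mathbb E(\zeta^-)^2\big).$$

By (7) and $\sum_a\omega_a\ge e^{-1}$, we have $x^{(t)}(a)\lesssim\omega_a(B^{(t)})$. Also $D^{(t)}\ge B^{(t)}/2$. Hence
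$$x^{(t)}(a)\Big(\frac{q+1}{D^{(t)}(a)}\Big)^2\lesssim\alpha w_a^{(t)}\lesssim\alpha w_a^{(t+1)}.$$
Since $d^{(t+1)}-d^{(t)}=(F_Hg)^{(t+1)}$, summing over $t$ gives
$$\sum_{t_0<t<t_1}c^{(t)}\lesssim\alpha\|WF_Hg\|^2+N\alpha^3\Gamma^2\|WJ_Hg\|^2.$$
By Lemma 2, (8)–(10), and (12),
$$\|WF_Hg\|^2\lesssim\kappa P+\Gamma^2Q+\alpha^2\Gamma^4\|f\|^2\lesssim\kappa\beta+\alpha\Gamma^2\mathcal L+\alpha^2\Gamma^4\beta/\varepsilon,$$
and $\|WJ_Hg\|^2\lesssim\Gamma^2\beta/\varepsilon$. Substituting these bounds and using $\alpha\beta=q$ proves the second assertion. ∎

## Appendix C. Filter estimates for multilinear games

### C.1 Proof of Lemma 2

The norm $\|K\|_*:=\sum_{s\in\mathbb Z}|k_s|e^{s/(32\ell^2)}$ is submultiplicative. For a strictly causal $H$, any $\Gamma\ge\max\{32\ell^2,\|H\|_*\}$ satisfies the required bound on the coefficients.

**The case $b=0$.** Since $\rho\le e^{-1/(16\ell^2)}$,
$$\|H_0\|_*\le4\sum_{s\ge1}e^{-s/(32\ell^2)}\le128\ell^2.$$
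With $z_\pm=\rho e^{\mathrm i(\vartheta\pm\theta)}$,
$$H_0=-2\sum_\pm\frac{z_\pm}{1-z_\pm},\qquad\operatorname{Re}H_0=2-\sum_\pm\frac{1-\rho^2}{|1-z_\pm|^2}.$$
On $\mathcal S$,
$$|1-z_\pm|^2\ge4\rho\sin^2\frac{\vartheta\pm\theta}2\ge\frac{4\rho}{\pi^2\ell^2}\ge\frac1{4\ell^2}.$$
Since $1-\rho^2\le1/(8\ell^2)$, it follows that $\operatorname{Re}H_0\ge1$ and $|H_0|\le8\ell$ on $\mathcal S$. Hence $|F_{H_0}|\le2(1+16\ell)$ there, which settles this case.

The same estimates give $\|\delta\|_*\le3$ and, on $\mathcal S$,
$$|\delta|^2\le1-\frac2{64\ell^2}+\frac{64\ell^2}{(64\ell^2)^2}=1-\frac1{64\ell^2}. \tag{13}$$

**The case $b\ge1$.** The coefficients of $\sigma_b$ are nonnegative and sum to one. The coefficients of $(\sigma_b-z)/(1-z)$ are the partial sums of those of $\sigma_b-z$. They therefore lie in $[-1,1]$ and vanish for $|s|\ge b$. Thus $|K_b|\le2b$ on the circle and $\|K_b\|_*\le2be^b$.

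Since $\delta(0)=1$, the series $(1-\delta^n)^b$ is divisible by $z^b$. Hence $H_b$ is strictly causal, and
$$\|H_b\|_*\le2be^b(1+3^n)^b\le\exp O(\ell^2b^{3/2}).$$
By (13), $|\delta^n|\le1/(8b^4)$ on $\mathcal S$. Therefore, on $\mathcal S$,
$$|H_b-K_b|\le2b\Big(\big(1+\tfrac1{8b^4}\big)^b-1\Big)\le\frac1{2b^2}. \tag{14}$$

On the circle, $\sigma_b=|1-z^b|^2/(b^2|1-z|^2)$. So $0\le\sigma_b\le1$ and $|1-z|^2\sigma_b\le4/b^2$. Using $\operatorname{Re}\frac1{1-z}=\frac12=-\operatorname{Re}\frac z{1-z}$, and continuity at $z=1$, we obtain
$$\operatorname{Re}K_b-\tfrac12=\frac{\sigma_b}2+\frac1{b^2},\qquad F_{K_b}=(1-z)\sigma_b+\frac{(1-z)^2}{b^2}.$$
Combining these identities with (14) gives, on $\mathcal S$,
$$\operatorname{Re}H_b-\tfrac12\ge\frac{\sigma_b}2+\frac1{2b^2}$$
and
$$|F_{H_b}|^2\le\Big(|1-z|\sigma_b+\frac6{b^2}\Big)^2\le\frac{8\sigma_b}{b^2}+\frac{72}{b^4}\le\frac{144}{b^2}\big(\operatorname{Re}H_b-\tfrac12\big).\qquad∎$$

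### C.2 Proof of Lemma 6

We use a finite version of Ingham's product [12]. Let $h=\sum_{j=1}^{2q}1/j$, so that $h\le2\Lambda$, and set
$$\chi_s:=e^{-\mathrm is\theta}\,\frac2{\pi\ell}\operatorname{sinc}\Big(\frac{2s}\ell\Big)\operatorname{sinc}^4\Big(\frac s{8\ell}\Big)\prod_{j=1}^{2q}\operatorname{sinc}\Big(\frac s{2\ell hj}\Big).$$
These are the Fourier coefficients of $\vartheta\mapsto\Pr(|\vartheta-\theta-X|\le2/\ell)$. Here $X$ is a sum of independent centered uniform variables, with half-widths $1/(8\ell)$ (four times) and $1/(2\ell hj)$ for $j\le2q$. The half-widths sum to $1/\ell$, which proves the claims about the values of $\chi$.

The factors before the product are $O(\ell^{-1}(1+|s|/\ell)^{-5})$. For $s\ne0$, let $v=|s|/(2\ell h)$. The product has modulus at most $r!/v^r$ for every $0\le r\le2q$. Since $\beta\ge16\ell qh$,
$$(1+2|s|/\beta)^{2q}\le\Big(1+\frac v{4q}\Big)^{2q}\le\sum_{r=0}^{2q}\frac{(v/2)^r}{r!}.$$
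The modulus of the product times this sum is at most $\sum_r2^{-r}\le2$. ∎

### C.3 Proof of Lemma 7

**Second differences of joint play.** We first show that
$$\|y^{(t+1)}-2y^{(t)}+y^{(t-1)}\|_1^2\le16\sum_jc_j^{(t)}. \tag{15}$$
This is immediate if the sum is at least $1$, so assume it is smaller. Then no roughness is truncated at $1$.

Under $p\sim y^{(t)}$, the variables $\xi_j^\pm(p_j)$ have mean zero and are independent across players. Write
$$\frac{y^{(t\pm1)}}{y^{(t)}}=\prod_j(1+\xi_j^\pm)=1+\sum_j\xi_j^\pm+Z^\pm .$$
For either sign, let $v_j=\mathbb E(\xi_j^\pm)^2$ and $v=\sum_jv_j$. Then $v^2\le N\sum_jv_j^2\le\sum_jc_j^{(t)}<1$. Products over distinct sets of players are orthogonal, so
$$\mathbb E(Z^\pm)^2=\prod_j(1+v_j)-1-v\le e^v-1-v\le v^2.$$
Likewise, $\mathbb E\big(\sum_j(\xi_j^++\xi_j^-)\big)^2\le\sum_jc_j^{(t)}$. The left side of (15) is at most $\mathbb E\big(\sum_j(\xi_j^++\xi_j^-)+Z^++Z^-\big)^2\le9\sum_jc_j^{(t)}$, as required.

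**Filtering the product.** Let $\tilde y$ agree with $y$ on $I$, extended constantly on both sides. Put
$$\tilde g^{(t)}:=M^{(t)}\tilde y^{(t)},\qquad \eta^{(t)}:=\|\tilde y^{(t+1)}-2\tilde y^{(t)}+\tilde y^{(t-1)}\|_1 .$$
Each endpoint of $I$ has $\eta^{(t)}\le2$, so (15) gives
$$\|\eta\|_2^2\le8+16\sum_j\sum_{t_0<t<t_1}c_j^{(t)}. \tag{16}$$
Telescoping twice yields
$$\tilde y^{(t-s)}=\tilde y^{(t)}-s\big(\tilde y^{(t)}-\tilde y^{(t-1)}\big)+r_{t,s},\qquad\|r_{t,s}\|_1\le|s|\sum_{|k|\le|s|}\eta^{(t+k)}.$$
The filter with coefficients $s\chi_s$ is a constant multiple of the derivative of $\chi$ in $\vartheta$. Both it and $\chi$ vanish beyond distance $3/\ell$ from $\theta$, so both annihilate $M$. Only the remainder survives:
$$(\chi\tilde g)^{(t)}=\sum_s\chi_sM^{(t-s)}r_{t,s}.$$
Write $\|v\|_{2,\infty}^2=\sum_t\|v^{(t)}\|_\infty^2$. Minkowski's inequality and Lemma 6 give
$$\|\chi\tilde g\|_{2,\infty}\le\sum_s|\chi_s|\,|s|(2|s|+1)\,\|\eta\|_2\lesssim\ell^2\|\eta\|_2 .$$
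For each $s$, the indicators $\mathbf 1_I(t-s)$ and $\mathbf 1_I(t)$ differ at no more than $2|s|$ values of $t$. Since $\|\tilde g^{(t)}\|_\infty\le1$,
$$\|\chi(\mathbf 1_I\tilde g)-\mathbf 1_I\chi\tilde g\|_{2,\infty}\le\sum_s|\chi_s|\sqrt{2|s|}\lesssim\sqrt\ell .$$
Finally, $g_i^{(t)}-\tilde g^{(t)}=(G_i^{(t)}-M^{(t)})y^{(t)}$ on $I$, so
$$\|\chi(\mathbf 1_I(g_i-\tilde g))\|_{2,\infty}^2\lesssim\sum_{t\in I}\|G_i^{(t)}-M^{(t)}\|_{\max}^2 .$$
The last three displays, the triangle inequality, and (16) prove the lemma. ∎
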